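# On the Regret of Posted Pricing Against a Fixed Demand Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller posts prices to $T$ buyers with i.i.d. values in $[0,1]$ and sees only who buys. Kleinberg and Leighton (2003) showed that the minimax regret has exponent $2/3$. Their hard distribution changes with $T$. For a distribution that stays fixed, their lower bound is only $\sqrt T$.

We close this gap, and show that both exponents belong to the answer. One policy has regret $o(T^{2/3})$ on every fixed distribution, and no specific rate in $o(T^{2/3})$ can be guaranteed. Yet no distribution is this hard at all horizons. Another policy has regret $O(\sqrt T\log^2T)$ on infinitely many dyadic blocks of horizons, for every distribution and without any regularity assumption. The exponent $1/2$ is optimal.

We prove the corresponding results for Lipschitz bandits on $[0,1]^d$, where the minimax exponent is $(d+1)/(d+2)$. The largest exponent that one instance can sustain across all blocks is exactly $(d+1)^2/(d^2+6d+1)$. We also determine the full trade-off between a policy's best and worst horizons.

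## 1 Introduction

Posted pricing is a basic example of learning in which data cost money. A seller offers a price, observes whether the buyer accepts, and moves on to the next buyer. Her regret is the revenue she loses relative to the best single price. How does this loss grow when the population of buyers stays the same?

Minimax analysis does not answer this question. Kleinberg and Leighton [KL03] proved an $\widetilde O(T^{2/3})$ upper bound and an $\Omega(T^{2/3})$ lower bound, but the latter hides a revenue peak of width $T^{-1/3}$ and so needs a new distribution for each horizon. For one fixed demand curve, they showed that regret of order $\sqrt T$ is unavoidable at infinitely many horizons.

More is known for the closely related Lipschitz bandit problem on $[0,1]^d$. There, one instance can force any exponent below $(d+1)/(d+2)$, again at infinitely many horizons [Kle04, KSU19]. These results leave two questions, which to our knowledge are open for both problems.

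1. What is the exact growth rate that one policy can guarantee on every fixed instance?
2. Can a fixed instance be that hard at all large horizons? If not, how much regret can it sustain?

### 1.1 Regret Curves

In each round the learner plays a point $x_t\in[0,1]^d$ and observes a fresh reward in $[0,1]$ with mean $f(x_t)$. We study two problems.

- **Pricing.** Here $d=1$. The reward of price $p$ is $p\mathbf 1\{v\ge p\}$, where $v$ is drawn from an arbitrary distribution on $[0,1]$.
- **Lipschitz bandits.** The function $f$ is 1-Lipschitz for the maximum norm $\|\cdot\|$.

Write $f^*=\max f$, and call $\Delta(x)=f^*-f(x)$ the *gap* of $x$. A *policy* specifies a randomized strategy for each horizon $T$. It is *anytime* if the strategy does not depend on $T$. Its regret curve on an instance is
$$R_T=R_T(f)=\mathbb E\sum_{t=1}^T\Delta(x_t).$$

The second question needs some care. Call $I_k=\{2^k,\dots,2^{k+1}-1\}$ a *block*. A seller who posts the constant price $T2^{-k}-1$ when $T\in I_k$ has regret at most 2 at some horizon in every block, without learning anything. To exclude such guessing, we ask for good performance on entire blocks.

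**Definition (Regret Exponents).** The lower and upper exponents of a regret curve are
$$\underline e=\liminf_{k\to\infty}\frac1k\log_2\Big(1+\max_{T\in I_k}R_T\Big),\qquad \overline e=\limsup_{T\to\infty}\frac{\log(1+R_T)}{\log T}.$$
A pair $(a,b)$ is *achievable* if one policy has $\underline e\le a$ and $\overline e\le b$ on every instance.

For an anytime policy $R_T$ is nondecreasing, so $\underline e$ is the ordinary limit inferior of $\log(1+R_T)/\log T$.

### 1.2 Main Results

Unless stated otherwise, each theorem holds both for pricing and for Lipschitz bandits in every dimension. Set
$$\beta=\frac{d+1}{d+2},\qquad \gamma=\frac{(d+1)^2}{d^2+6d+1}.$$

**Result I.** On a fixed instance the minimax rate can always be beaten, but by no prescribed amount.

**Theorem 1 (Universal Rate).**

1. Some anytime policy has $R_T=o(T^\beta)$ on every instance.
2. For every policy and every function $h(T)=o(T^\beta)$, some instance has $R_T>h(T)$ for infinitely many $T$.

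**Result II.** The words "infinitely many" cannot be replaced by "all large". Every demand curve has blocks of horizons at which it is almost as easy as a smooth, strictly concave revenue curve.

**Theorem 2 (Square-Root Regret Without Regularity).** For pricing:

1. There are a policy and an absolute constant $C$ such that, for every distribution, $R_T\le C\sqrt T\log^2T$ throughout infinitely many blocks.
2. For every policy, some distribution has $R_T\ge T^{1/2-o(1)}$ as $T$ runs through all powers of two.

In higher dimensions the answer lies strictly between $1/2$ and $\beta$. Moreover, doing well at the best horizons has a cost at the worst ones.

**Theorem 3 (Achievable Exponents).** A pair $(a,b)$ is achievable if and only if
$$a\ge\gamma,\qquad b\ge\beta,\qquad b\ge1-\frac a{d+1}.$$

For pricing, the optimal pairs form the segment from $(1/2,\,3/4)$ to $(2/3,\,2/3)$.

**Result III.** Most of the improvement survives when the horizon is unknown.

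**Theorem 4 (Anytime Policies).** Let $a\in(0,1)$ satisfy $(1-a)(d+1-a)^2<4da^2$. Then some anytime policy has, on every instance, $R_T=O(T^a\log^3T)$ throughout infinitely many blocks.

The inequality holds at $a=\beta$, and hence for some $a<\beta$, in every dimension. For pricing it holds at $a=0.517$.

**Result IV.** There is also an exact answer when exploration is free. A *query algorithm* with budget $n$ plays at most $n$ points and then recommends one. Let $\Lambda(\varepsilon)$ be the least $n_0$ such that the recommendation has expected gap at most $\varepsilon$ for all budgets $n\ge n_0$. Let $\kappa_2=2$ for $d=1$, and $\kappa_2=(d+2)^2/(4d)$ for $d\ge2$.

**Theorem 5 (Query Complexity).** One algorithm satisfies, on every instance,
$$\Lambda(\varepsilon)=\widetilde O(\varepsilon^{-d-2})\qquad\text{and}\qquad \liminf_{\varepsilon\to0}\frac{\log\Lambda(\varepsilon)}{\log(1/\varepsilon)}\le\kappa_2 .$$
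For every algorithm, the limit inferior is at least $\kappa_2$ on some instance.

**Summary of the Results.** The table compares the minimax exponents with the largest exponents that one instance can sustain at all scales.

| Problem | Minimax regret | Sustained regret | Minimax queries | Sustained queries |
|---|---|---|---|---|
| Pricing, or Lipschitz with $d=1$ | $2/3$ | $1/2$ | $3$ | $2$ |
| Lipschitz, $d=2$ | $3/4$ | $9/17$ | $4$ | $2$ |
| Lipschitz, $d=3$ | $4/5$ | $4/7$ | $5$ | $25/12$ |

### 1.3 Technical Overview

**Lower bound constructions.** Following [Kle04], we nest flat-topped peaks whose heights and widths have order $\varepsilon_1,\varepsilon_2,\dots$. Finding peak $i$ costs regret about $\varepsilon_i^{-1}(\varepsilon_{i-1}/\varepsilon_i)^d$. The regret then stalls until $T\varepsilon_{i+1}$ catches up with this amount. Widely separated scales make each search hard but create long stalls. The best compromise is $\varepsilon_{i+1}\approx\varepsilon_i^{2d/(d+1)}$, which gives $\gamma$.

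**Algorithmic constructions and analyses.** The main task is to show that no other instance does better. A learner can enumerate the near-optimal cells of a grid, which is cheap when they are few. It can also sample random points, which is cheap when the near-optimal volume decays slowly. We design a beam search that pays the smaller of these costs at each level, without knowing the volumes. A scale is then hard only if the volume has dropped quickly before it. But the volume of the $\varepsilon$-optimal cells never falls below order $\varepsilon^d$, so it cannot drop quickly before every scale.

### 1.4 Takeaways and Open Questions

For pricing, the $T^{2/3}$ barrier comes from oscillation of the near-optimal volume across scales. A fixed demand curve can approach it only intermittently.

We leave two finer questions open. The optimal lower exponent for *anytime* pricing lies in $[1/2,\,0.517]$, and we do not determine it. We also do not identify the optimal lower-order factor in Theorem 2.

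### 1.5 Related Work

**Pricing.** Cesa-Bianchi, Cesari and Perchet [CCP19] give distribution-dependent bounds for finitely supported values. Paes Leme et al. [PSTW23] show that the minimax number of pricing queries is $\widetilde\Theta(\varepsilon^{-3})$ in general and $\widetilde\Theta(\varepsilon^{-2})$ for regular distributions. Recent extensions to profit maximization in bilateral trade [BDFL26, CLM26] concern minimax regret.

**Bandits.** Zooming and related methods benefit when the near-optimal set is small [AOS07, BMSS11, KSU19]. Algorithms for infinitely many arms benefit when it is large, typically assuming a power law for its volume [BCZHS97, WAM08]. Our search combines the two principles and needs no power law. Allocating a budget to each level of a tree appears in [BGV19]. Our trade-off argument is a fixed-instance version of the lower bounds on adaptation in [LC18, Had19].

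**Learning curves.** Lower bounds for a single distribution were studied in [AL98], and a general theory of universal rates appears in [BHMVY21, HM26]. Hanneke, Kalavasis, Moran and Velegkas [HKMV26] prove that $o(n^{-1/2})$ is the optimal universal rate for pricing from fully observed, bounded values. Their upper bound gains its little-$o$ factor from the shrinking of near-optimal sets to the optimal set. We use this idea in Section 5.

## 2 Roadmap

Section 3 places the two problems in one framework. Section 4 proves the regret lower bounds. Section 5 proves the $o(T^\beta)$ upper bound. Section 6 analyzes the beam search and completes Theorems 2–4. Section 7 proves Theorem 5.

## 3 Formal Setup

Constants may depend on $d$. For $T\ge2$, put $\ell=\lceil2\ln T\rceil$. For $r\in\{1,2\}$, define
$$\kappa_r=\max_{0\le x\le1}\big((d+r)x-dx^2\big),\qquad\text{attained at }x_r=\min\Big\{1,\frac{d+r}{2d}\Big\}.$$
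This agrees with the value of $\kappa_2$ above. Also $\kappa_r\ge r$, $\kappa_1=(d+1)^2/(4d)$, and $\gamma=\kappa_1/(1+\kappa_1)<\beta$.

### 3.1 The Class for Upper Bounds

Our algorithms use only that $f$ is upper semicontinuous and satisfies
$$f(y)\ge f(x)-\|x-y\|\qquad\text{whenever }y\le x\text{ coordinatewise}.\tag{1}$$
Lipschitz functions and revenue curves $f(p)=p\Pr[v\ge p]$ have both properties.

Partition $[0,1]^d$ into dyadic *cells* of level $j$ and side $2^{-j}$. Each cell contains its lowest corner $z(Q)$, and cells are half-open except at coordinate value 1. A level-$j$ cell $Q$ is *good* if $\Delta(z(Q))\le2\cdot2^{-j}$. Let $G_j$ be the union of the good level-$j$ cells, and let $v_j$ be its volume.

**Lemma 6.** If $\Delta(x)\le2^{-j}$, then $x\in G_j$. The sets $G_j$ decrease from $G_0=[0,1]^d$ to the set of maximizers, and $v_j\ge2^{-dj}$.

*Proof.* The first claim is (1) applied to the corner of the cell containing $x$. Applying that claim to a maximizer gives $v_j\ge2^{-dj}$. Applying it to the corner of a good level-$(j+1)$ cell gives $G_{j+1}\subseteq G_j$. A point in every $G_j$ is a limit of corners whose gaps tend to zero, so it is a maximizer by upper semicontinuity. ∎

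In particular, a cell of level at least $j$ whose corner has gap at most $2^{-j}$ is contained in $G_j$.

### 3.2 The Class for Lower Bounds

Let $\mathcal L$ be the set of 1-Lipschitz functions $f:[0,1]^d\to(1/4,3/4)$, with Bernoulli rewards. By the next lemma, it suffices to prove all lower bounds on $\mathcal L$.

**Lemma 7.** Let $d=1$. One can associate a value distribution $D_f$ with each $f\in\mathcal L$ so that every pricing policy induces a bandit policy whose regret on $f$ is at most 8 times the pricing regret on $D_f$. The same holds for query algorithms and their expected gaps.

*Proof.* For $p\in(0,1]$, let $\bar p=\max\{p,1/2\}$ and set
$$\Pr_{v\sim D_f}[v\ge p]=\frac{3+f(2\bar p-1)}{8\bar p}.$$
This function is continuous and at most 1. It is nonincreasing because $2|f'|\bar p\le2<3+f$ almost everywhere. It therefore defines a distribution on $[0,1]$, with atoms at the endpoints.

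When the seller posts $p$, play $2\bar p-1$ and observe its reward $Y$. Report a sale with probability $(3+Y)/(8\bar p)$, or surely if $p=0$. This simulates $D_f$ exactly. The optimal revenue is $(3+f^*)/8$, so price $p$ loses at least $\Delta(2\bar p-1)/8$. Recommendations are translated in the same way. ∎

## 4 Lower Bounds

### 4.1 Hiding One Peak

We begin with a standard change of measure.

**Lemma 8.** Let $f,g\in\mathcal L$ agree outside a Borel set $Q$. Suppose that $|f-g|\le3\varepsilon$ everywhere and $g\le g^*-\varepsilon$ outside $Q$. Fix a policy and $n\le T$. Let $m(Q)$ be the expected number of plays in $Q$ during the first $n$ rounds, under $f$ and with horizon $T$. If
$$m(Q)\le\min\Big\{\frac n4,\ \frac1{400\varepsilon^2}\Big\},\tag{2}$$
then $R_T(g)\ge n\varepsilon/2$.

*Proof.* The KL divergence between Bernoulli distributions with means in $(1/4,3/4)$ is at most $16/3$ times the squared difference of the means. By the chain rule, the divergence from the law of the first $n$ rounds under $f$ to that under $g$ is at most $48\varepsilon^2m(Q)\le0.12$. Pinsker's inequality bounds the total variation distance by $1/4$. So under $g$, the expected number of these rounds spent in $Q$ is at most $m(Q)+n/4\le n/2$. Each other round costs at least $\varepsilon$. ∎

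Over disjoint sets, the numbers $m(Q)$ sum to at most $n$. Hence
$$\text{in any disjoint family, at most }4+400n\varepsilon^2\text{ sets violate (2)}.\tag{3}$$

For an open cube $Q$ of side $4\varepsilon$, let $\phi_Q(x)=\min\{\varepsilon,\operatorname{dist}(x,\mathbb R^d\setminus Q)\}$. This function equals $\varepsilon$ on the *central half* of $Q$, the concentric cube of side $2\varepsilon$. If $f$ is 1-Lipschitz and constant on $Q$, then $f+\phi_Q$ is 1-Lipschitz.

### 4.2 Lower Bounds at Infinitely Many Horizons

**Lemma 9.** Fix a policy and a function $h$. Suppose that for every $T_0$, the set
$$\{g\in\mathcal L:\ R_T(g)>h(T)\text{ for some }T\ge T_0\}$$
is dense in $\mathcal L$ for the uniform norm. Then some $f\in\mathcal L$ has $R_T(f)>h(T)$ infinitely often.

*Proof.* Coupling the rewards gives $|R_T(f)-R_T(g)|\le(2T+T^2)\sup|f-g|$, so these sets are open. The space $\mathcal L$ is open in the complete space of 1-Lipschitz functions. By Baire's theorem, the sets have a common point. ∎

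*Proof of Theorem 1(2).* Take $f\in\mathcal L$ and a small $\delta>0$. The function $\tilde f=\min\{f,f^*-\delta\}$ is within $\delta$ of $f$ and is maximal on some cube. For small $\varepsilon$, that cube contains at least $c\varepsilon^{-d}$ disjoint open cubes of side $4\varepsilon$, where $c>0$ does not depend on $\varepsilon$.

Choose $\varepsilon=(c/(800T))^{1/(d+2)}$ and $n=T$. For large $T$, (3) shows that one of these cubes $Q$ satisfies (2) under $\tilde f$. Lemma 8 gives $R_T(\tilde f+\phi_Q)\ge T\varepsilon/2$, which exceeds $h(T)$ for large $T$. Since $\delta$ and $\varepsilon$ can be arbitrarily small, Lemma 9 applies. ∎

Next we show that a policy with unusually small regret has left somewhere to hide a peak.

**Lemma 10 (Trade-Off).** Suppose a policy has $\underline e\le a$ on all of $\mathcal L$. Then, for every $s>a/(d+1)$, it has $\overline e\ge1-s$ on some $f\in\mathcal L$.

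*Proof.* Choose $a'>a$ and $q>1$ with $s(d+1-d/q)>a'$. Take $f\in\mathcal L$, a small $\delta\in(0,1/q)$, and an interior point $x_0$ with $f(x_0)>f^*-\delta$. Put
$$\tilde f(x)=\min\{f(x),\ f^*-\delta-\delta\|x-x_0\|^q\}.$$
This function belongs to $\mathcal L$ and is within $2\delta$ of $f$. Near $x_0$ its gap is $\delta\|x-x_0\|^q$.

By assumption, $R_T(\tilde f)\le T^{a'}$ for arbitrarily large $T$. For such a $T$, let $\varepsilon=T^{-s}$. The region where the gap of $\tilde f$ lies in $[\varepsilon,2\varepsilon]$ contains a cube with side of order $\varepsilon^{1/q}$. It therefore contains $K=\Omega(\varepsilon^{-d+d/q})$ disjoint open cubes of side $6\varepsilon$. Under $\tilde f$, the least visited of these cubes has
$$m(Q)\le\min\{T,\ T^{a'}/\varepsilon\}/K .$$
By the choice of $q$, this satisfies (2) with $n=T$ once $T$ is large.

Let $y$ be the center of $Q$, and put $g(x)=\max\{\tilde f(x),\ \tilde f^*+\varepsilon-\|x-y\|\}$. Since $\tilde f\ge\tilde f^*-2\varepsilon$ on $Q$ and $\tilde f$ is 1-Lipschitz, we have $g=\tilde f$ outside $Q$ and $|g-\tilde f|\le3\varepsilon$. Lemma 8 gives $R_T(g)\ge T^{1-s}/2$. Apply Lemma 9 with $h(T)=T^{1-s}/3$. ∎

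### 4.3 Lower Bound in Every Block

**Construction of the ensemble.** Fix $r\in\{1,2\}$ and let $\rho=1/x_r\ge1$. Put $t_0=0$, and for $i\ge1$ define
$$t_i=\lceil i^2\rho^i\rceil,\qquad \varepsilon_i=2^{-t_i-2},\qquad K_i=2^{d(t_i-t_{i-1}-1)},\qquad n_i=\Big\lfloor\frac{K_i}{t_i^2\varepsilon_i^2}\Big\rfloor .$$
The integers $t_i$ increase strictly, $t_{i+1}/t_i\to\rho$, and $K_i\ge t_i^2$ for large $i$. Moreover,
$$\log_2\big(n_i\varepsilon_i^{\,2-r}\big)=(d+r)t_i-dt_{i-1}+o(t_i)=(\kappa_r+o(1))\,t_{i+1}.\tag{4}$$

Let $Q_0=(0,1)^d$. Given $Q_{i-1}$, tile its central half by $K_i$ cubes of side $4\varepsilon_i$, and let $Q_i$ be the interior of a uniformly chosen one. Define
$$f_i=\tfrac12+\phi_{Q_1}+\dots+\phi_{Q_i},\qquad f=\lim_i f_i .$$
By induction, $f_{i-1}$ is 1-Lipschitz and is maximal throughout $Q_i$. Since $\sum_i\varepsilon_i<1/4$, we have $f\in\mathcal L$.

Whatever the later cubes are, $f=f_{i-1}\le f^*-\varepsilon_i$ outside $Q_i$, and $|f-f_{i-1}|\le2\varepsilon_i$ everywhere. So the pair $(f_{i-1},f)$ has the form required by Lemma 8.

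**Lemma 11.** Take $r=1$. For every policy, almost surely $R_T(f)\ge T^{\gamma-o(1)}$ as $T$ runs through the powers of two.

*Proof.* Fix $i$ and $T$, and condition on $Q_1,\dots,Q_{i-1}$. Consider (2) under $f_{i-1}$, with $n=\min\{T,n_i\}$ and $\varepsilon=\varepsilon_i$. By (3), for large $i$ the cube $Q_i$ violates it with probability at most $404/t_i^2$.

There are $O(t_i)$ powers of two up to $\max\{n_i,n_{i+1}\}$, and $\sum_i1/t_i<\infty$. By Borel–Cantelli and Lemma 8, almost surely
$$R_T(f)\ge\tfrac12\min\{T,n_i\}\,\varepsilon_i$$
for all large $i$ and all those powers of two.

Given a large power of two $T$, let $i$ be the largest index with $n_i\le T$. Use the last bound at $i$ and at $i+1$. With (4), this gives
$$\log_2R_T(f)\ge(\kappa_1-o(1))\,t_{i+1}\qquad\text{and}\qquad \log_2R_T(f)\ge\log_2T-t_{i+1}-3 .$$
Average the two inequalities with weights $1-\gamma$ and $\gamma$. Since $(1-\gamma)\kappa_1=\gamma$ and $t_{i+1}=O(\log T)$, we obtain $\log_2R_T(f)\ge(\gamma-o(1))\log_2T$. ∎

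This proves Theorem 2(2). The three necessary conditions in Theorem 3 follow from Lemma 11, Theorem 1(2) and Lemma 10, respectively.

## 5 Universal Upper Bound

We first locate the near-optimal region and then discretize it. If the maximizers have zero volume, this region shrinks. If they have positive volume, almost all grid points are exactly optimal. To handle both cases with one policy, we need a finite-armed bound that charges nothing for optimal arms.

### 5.1 A Finite-Armed Bound

Fix finitely many points, called arms, and a number $A\ge1$. An arm played $s$ times with total reward $S$ has index $(S+A)/s$, which is infinite when $s=0$. The *index rule* plays an arm of largest index. Exploration bonuses proportional to $1/s$ were used in [SZZ22].

**Lemma 12.** Suppose that $K'$ arms have positive gap and that $J\ge1$ arms have gap at most $\eta$. Over at most $T$ rounds, the regret of the index rule relative to $f^*$ is at most
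$$2AK'+T\eta+\frac{T}{8AJ}.$$

*Proof.* Generate an independent reward sequence for each arm $i$, with mean $\mu_i$ and partial sums $S_{i,s}$. Let
$$m_i=\inf_{s\ge1}\frac{S_{i,s}+A}{s},\qquad \theta=\min\{f^*,\max_im_i\}.$$
Every arm has index at least $\theta$ when it is played. Suppose arm $i$ is played $N_i\ge1$ times. Its last play gives $S_{i,N_i-1}+A\ge(N_i-1)\theta$, and therefore
$$N_if^*-S_{i,N_i}\le N_i(f^*-\theta)+A+1 .$$
This also holds when $N_i=0$. Sum over the arms with positive gap and apply Wald's identity. The regret is at most $2AK'+T\,\mathbb E[f^*-\theta]$.

For $x>0$, Hoeffding's lemma shows that $\exp\big(8x(s\mu_i-S_{i,s}-sx)\big)$ is a supermartingale in $s$. Ville's maximal inequality gives $\Pr[m_i<\mu_i-x]\le e^{-8Ax}$. By independence, $\Pr[f^*-\theta>\eta+x]\le e^{-8AJx}$. Integrating over $x$ finishes the proof. ∎

### 5.2 The Algorithm of Theorem 1

> **Localize, then discretize** (for large $T$)
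>
> 1. Let $j=\lfloor\log_2T/(2d+4)\rfloor$. Play the corner of each level-$j$ cell $4^j\ell$ times.
> 2. Retain the cells whose empirical mean is within $3\cdot2^{-j}$ of the largest. Let $W$ be their union and $u$ its volume.
> 3. Let $\delta$ be the smallest integer power of two that is at least $(u/T)^{1/(d+2)}$. Divide $W$ into $K=u\delta^{-d}$ cells of side $\delta$.
> 4. Draw $U$ uniformly from $[0,1]^d$. For each of the $K$ corners $z$, create the arm $z-\delta U$, replacing negative coordinates by zero.
> 5. Run the index rule with $A=1/\delta$ for the remaining rounds.

*Proof of Theorem 1(1).* Step 1 lasts at most $\ell\sqrt T=o(T^\beta)$ rounds. By Hoeffding's inequality, all its estimates are accurate to $2^{-j}$ except with probability $O(T^{-2})$. Fix an accurate outcome.

Every cell containing a maximizer is then retained, and every retained corner has gap at most $6\cdot2^{-j}$. Writing $v_\infty$ for the volume of the maximizers, Lemma 6 gives
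$$v_\infty\le u\le v_{j-3}\longrightarrow v_\infty .$$
We also have $\delta2^j\le2T^{-1/(2d+4)}\to0$, $K\ge(\delta2^j)^{-d}\to\infty$, and $AK\le T\delta$.

By (1), some arm has gap at most $2\delta$. For every value of $U$, Lemma 12 therefore bounds the regret of Step 5 by
$$5T\delta\le10\,u^{1/(d+2)}\,T^\beta.\tag{5}$$

**Case 1: $v_\infty=0$.** The bound (5) is $o(T^\beta)$.

**Case 2: $v_\infty>0$.** For a uniformly chosen corner $z$, the point $z-\delta U$ is uniform on the translate $W-\delta\mathbf 1$. This translate misses at most a $d\delta2^j$ fraction of $W$, and $W$ contains all maximizers. Hence
$$\mathbb E_U[K'/K]\le\zeta_T:=1-v_\infty/v_{j-3}+d\delta2^j\longrightarrow0 .$$
The event $K'>K/2$ has probability at most $2\zeta_T$, and on it we use (5). Otherwise we use Lemma 12 with $\eta=0$ and $J\ge K/2$. The expected regret of Step 5 is at most $T\delta(12\zeta_T+1/K)=o(T^\beta)$.

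Both estimates are uniform over accurate outcomes of Step 1, so $R_T=o(T^\beta)$. Restarting with horizons $1,2,4,\dots$ gives an anytime policy with the same property. ∎

## 6 Upper Bounds on Infinitely Many Blocks

### 6.1 Beam Search

The algorithm has a budget $B\in[1,T]$ and a parameter $r$. We use $r=1$ for regret and $r=2$ for queries. It draws i.i.d. uniform points $X_1,X_2,\dots$ in $[0,1]^d$. The *rank* of a cell is the index of the first point that falls in it. The same sequence is used at all levels.

> **Beam$(T,B,r)$**
>
> Start with threshold $\theta=0$, an arbitrary point $\hat x$, and the single candidate cell $[0,1]^d$. For $j=0,1,\dots$, while $B2^{-rj}\ge1$:
>
> 1. Keep the $\lfloor B2^{-rj}\rfloor$ candidates of smallest rank, or all candidates if there are fewer.
> 2. *Test* each kept cell $Q$ in turn by playing $z(Q)$ up to $4^j\ell$ times. Let $\hat\mu_n$ be the mean of the first $n$ rewards of this test. Stop and reject $Q$ as soon as $\hat\mu_n+\sqrt{\ell/n}+2\cdot2^{-j}<\theta$. If this never happens, $Q$ *passes*.
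> 3. Whenever a cell $Q$ passes with final mean $\hat\mu$ and $\hat\mu-2^{-j}>\theta$, set $\theta=\hat\mu-2^{-j}$ and $\hat x=z(Q)$.
> 4. The candidates at level $j+1$ are the children of the cells that passed.
>
> Play $\hat x$ in all remaining rounds. Stop in any case after round $T$.

The cost of reaching level $L$ is governed by
$$H_L=\max_{0\le j\le L}\ 2^{rj}\min\Big\{2^{dj}v_j,\ \frac{v_j}{v_L}\Big\}.$$
The first term in the minimum counts the good cells at level $j$. The second is the expected number of random points in $G_j$ needed to hit $G_L$. Note that $2^{rL}\le H_L\le2^{(d+r)L}$.

**Lemma 13.** Let $C_0=12\cdot2^{5d+10}$, and suppose $B\ge C_0\ell H_L$. With probability $1-O(T^{-2})$, we have $\Delta(\hat x)\le4\cdot2^{-L}$ at all times after level $L$ is completed. If $r=1$, then
$$R_T\le CB\log^2T+4T2^{-L},$$
where $C$ depends only on $d$.

*Proof.* The hypothesis implies $B2^{-rL}\ge1$, so level $L$ is part of the loop. Let $M=\lceil\ell/v_L\rceil\le2\ell/v_L$. Consider three events.

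- In every test and at every $n$, we have $|\hat\mu_n-f(z(Q))|\le\sqrt{\ell/n}$.
- Some point $X$ among $X_1,\dots,X_M$ lies in $G_L$.
- For every $i\le L$, at most $6Mv_i$ of these points lie in $G_i$.

There are at most $T$ tests, so by Hoeffding's inequality the first event fails with probability at most $2T^2e^{-2\ell}$. The second fails with probability at most $e^{-\ell}$. A binomial variable with mean $\mu$ exceeds $6\mu$ with probability at most $2^{-6\mu}$, and $Mv_i\ge\ell$, so the third fails with probability at most $(L+1)2^{-6\ell}$. The total is $O(T^{-2})$.

Assume that all three events hold. Then $\theta\le f(\hat x)\le f^*$ at all times.

**The cells containing $X$ are kept.** We prove this by induction on the level $j\le L$, for as long as the algorithm runs. It is clear at level 0. Suppose that it holds at every level $i<j$.

The level-$i$ cell containing $X$ is good, so it passes its test. After that test, $\theta\ge f^*-4\cdot2^{-i}$. Thus the level-$j$ cell containing $X$ is a candidate, and
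$$\theta\ge f^*-8\cdot2^{-i}\qquad\text{throughout each level }i\le j.\tag{6}$$

A cell that passes at level $j-1$ satisfies $f(z(Q))+4\cdot2^{-(j-1)}\ge\theta$. By (6), its corner has gap at most $24\cdot2^{-j}$. So all level-$j$ candidates lie in $G_i$, where $i=\max\{j-5,0\}$. The number of candidates with rank at most $M$ is therefore at most
$$\min\{2^{dj}v_i,\ 6Mv_i\}\le12\ell\,2^{5d}\,2^{-ri}H_L\le C_0\ell H_L2^{-rj}\le B2^{-rj}.$$
All of them are kept, including the cell containing $X$. This completes the induction. After level $L$ we have $f(\hat x)\ge\theta\ge f^*-4\cdot2^{-L}$, which is the first claim.

**Regret when $r=1$.** Write the gap in each round as $(f^*-\theta)+(\theta-f(x_t))$.

Level $j$ lasts at most $2^j\ell B$ rounds. By (6), the first term contributes at most $8\ell B$ at each level $j\le L$. Afterwards it contributes at most $4T2^{-L}$ in total.

For the second term, consider a level-$j$ test. The quantity $g=\theta-f(z(Q))\le1$ is constant during the test. If $g\le4\cdot2^{-j}$, the test contributes at most $4\ell2^j$. Otherwise it continues past play $n$ only if $2\sqrt{\ell/n}\ge g/2$. It then has at most $16\ell/g^2+1$ plays and contributes at most $5\ell2^j$. So each level contributes at most $5\ell B$. The final plays of $\hat x$ contribute at most zero.

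There are at most $1+\log_2T$ levels, and the failure event adds $O(1/T)$ to the expected regret. ∎

### 6.2 Every Instance Has Easy Scales

Let $w_j=-\log_2v_j$. By Lemma 6, this sequence is nondecreasing and $0\le w_j\le dj$. Define
$$\alpha=\liminf_{j\to\infty}\frac{w_j}{j}\in[0,d],\qquad \psi(x)=(r-\alpha)x+\min\{dx,\alpha\}.$$

**Lemma 14.** Let $L\to\infty$ along a sequence with $w_L/L\to\alpha$. Uniformly in $0\le L'\le L$,
$$\log_2H_{L'}\le L\max_{0\le x\le L'/L}\psi(x)+o(L).$$
In particular, $H_L\le2^{\kappa_rL+o(L)}$ along this sequence.

*Proof.* By definition,
$$\log_2H_{L'}=\max_{j\le L'}\big(rj-w_j+\min\{dj,w_{L'}\}\big).$$
We have $w_{L'}\le w_L=\alpha L+o(L)$. The definition of $\alpha$ gives $w_j\ge\alpha j-o(L)$, uniformly in $j\le L$. Substituting proves the first claim.

The function $\psi$ is piecewise linear, so its maximum on $[0,1]$ is attained at $0$, $\alpha/d$ or $1$. Its values there are $0$, $(d+r)(\alpha/d)-d(\alpha/d)^2$ and $r$. Each is at most $\kappa_r$. ∎

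### 6.3 Proofs of the Regret Bounds

In this subsection $r=1$.

*Proof of Theorem 2(1).* Run Beam$(T,\sqrt T,1)$. Let $N_j=2^jv_j\ge1$ be the number of good level-$j$ cells. Then
$$H_L\le\max_{j\le L}\frac{2^jv_j}{v_L}=2^L\max_{j\le L}\frac{N_j}{N_L}.$$
If $(N_j)$ is bounded, this is $O(2^L)$ for all $L$. Otherwise $(N_j)$ reaches a new maximum infinitely often, and $H_L\le2^L$ at those indices.

For such an $L$, take $k=2L+\lceil3\log_2L\rceil$. Every $T\in I_k$ satisfies $2^LL^{3/2}\le\sqrt T\le2^{L+1}L^{3/2}$ and $\ell=O(L)$. So Lemma 13 applies once $L$ is large, and gives $R_T\le C\sqrt T\log^2T+8\sqrt T\,L^{3/2}$. Since $L\le\log_2T$, the claim follows. ∎

*Proof of Theorem 3.* Necessity was proved in Section 4. Since $1-\beta/(d+1)=\beta$, it suffices to achieve $(a,\,1-a/(d+1))$ for each $a\in[\gamma,\beta]$. Run Beam$(T,T^a,1)$.

For the upper exponent, take the largest $L$ with $C_0\ell2^{(d+1)L}\le T^a$. Lemma 13 gives
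$$\overline e\le\max\Big\{a,\ 1-\frac a{d+1}\Big\}=1-\frac a{d+1}.$$

For the lower exponent, fix $\eta>0$ and take $L$ along the sequence of Lemma 14. Let $k=\lceil(\kappa_1+\eta)L/a\rceil$. For large $L$, every $T\in I_k$ has $T^a\ge C_0\ell H_L$, so
$$R_T=O\big(T^a\log^2T+T^{1-a/(\kappa_1+\eta)}\big).$$
Letting $\eta\to0$ gives $\underline e\le\max\{a,\,1-a/\kappa_1\}$. This equals $a$ because $a\ge\gamma$. ∎

**Remark.** If $w_j/j$ converges, Lemma 14 holds along all $L$. Then Beam$(T,T^\gamma,1)$ has regret at most $T^{\gamma+o(1)}$ at *all* horizons, however large the near-optimal sets are.

*Proof of Theorem 4.* In epoch $k=0,1,2,\dots$, run Beam$(2^k,2^{ak},1)$ from scratch, playing arbitrarily in epoch 0. Let $\lambda=(d+1-a)^2/(4d)$. The hypothesis says that $\lambda<a^2/(1-a)$.

At the points $0$, $\alpha/d$ and $1$, the function $\psi(x)-ax$ takes the values
$$0,\qquad \frac{\alpha(d+1-a-\alpha)}{d},\qquad 1-a .$$
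Each is at most $\lambda$ by the AM–GM inequality. So, along the sequence of Lemma 14,
$$\log_2H_{L'}\le aL'+\lambda L+o(L)\qquad\text{for all }L'\le L .$$

Let $K=\lfloor L/(1-a)\rfloor$. An epoch $k<aK$ has regret at most $2^{aK}$. For an epoch with $aK\le k\le K$, take $L'=\lfloor k-aK\rfloor\le L$. Then
$$\log_2H_{L'}\le ak-a^2K+\lambda L+o(L)\le ak-\Omega(L).$$
For large $L$, Lemma 13 applies to this epoch at level $L'$ and bounds its regret by $O(K^22^{aK})$. Epochs $0,\dots,K$ cover every horizon in $I_K$. Summing gives $R_T=O(T^a\log^3T)$ on that block. ∎

## 7 Query Complexity

*Proof of Theorem 5.* Throughout, $r=2$.

**Upper bound.** Given a large budget $n$, run Beam$(n,B,2)$ with $B=n/(\ell(1+\log_2n))$ and recommend $\hat x$. Each level uses at most $\ell B$ plays, so all levels finish within the budget.

The condition $B\ge C_0\ell H_L$ holds for all $n$ beyond a constant multiple of $H_L\log^3H_L$. For such $n$ and large $L$, Lemma 13 bounds the expected gap by $4\cdot2^{-L}+O(n^{-2})\le5\cdot2^{-L}$. Thus
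$$\Lambda(5\cdot2^{-L})=O(H_L\log^3H_L).$$
The two claims follow from $H_L\le2^{(d+2)L}$ and from Lemma 14.

**Lower bound.** Use the ensemble of Section 4.3, and run the algorithm with budget $n_i$ under $f_{i-1}$. Call a choice of $Q_i$ *exposed* if it receives more than $1/(400\varepsilon_i^2)$ plays in expectation, or if it contains the recommendation with probability above $1/4$. At most $4+400n_i\varepsilon_i^2$ choices are exposed. So for large $i$, $Q_i$ is exposed with probability at most $404/t_i^2$. By Borel–Cantelli, almost surely this happens only finitely often.

If $Q_i$ is not exposed, the proof of Lemma 8 shows that the runs under $f_{i-1}$ and $f$ are within total variation distance $1/4$. Under $f$, the recommendation then misses $Q_i$ with probability at least $1/2$, and its expected gap is at least $\varepsilon_i/2$.

For large $i$ and $\varepsilon_{i+1}/2\le\varepsilon<\varepsilon_i/2$, it follows that $\Lambda(\varepsilon)>n_i$. By (4), $n_i\ge\varepsilon^{-\kappa_2+o(1)}$. These intervals cover all small $\varepsilon$. Lemma 7 transfers the bound to pricing. ∎
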